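\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{indentfirst}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{De}{Definition}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}
\newtheorem{Lm}{Lemma}
\newtheorem{Co}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Phase Transitions in Inverse Stackelberg Games with Many Noisily Observed Followers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the limit of the inverse Stackelberg value when each of $n$ followers is observed through Gaussian noise of size $\sigma_n\to0$. The games are static or differential. The followers are identical, interact through an average, have smooth payoffs with a quadratic control cost, and play an exact Nash equilibrium. The leader acts on the payoffs only and may add an arbitrarily small common fine. No concavity is assumed. For $\sigma_n\ll n^{-1/2}$ the limit is determined by the punishment constraint of the noiseless theory. For $n^{-1/2}\ll\sigma_n\ll n^{-1/4}$ exactly one constraint is added: the followers use extremals of their own problems. For $n^{-1/4}\ll\sigma_n\ll(\log n)^{-1/2}$ the Jacobi condition is added, and for generic payoffs nothing else. For $\sigma_n\gg(\log n)^{-1/2}$ the limit is the ordinary Stackelberg value. At the scales $n^{-1/2}$ and $n^{-1/4}$ it is the value of an optimization problem driven by a common white noise.
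\end{abstract}
{\small \textbf{Keywords:} inverse Stackelberg games; incentives; differential games; imperfect monitoring; mean field limit.

\vspace{6pt}\noindent\textbf{AMS 2020 Subject Classification.} 91A65, 91A23, 91A16, 49N70.}

\section{Introduction}

In an inverse Stackelberg game the leader commits to a reaction to the behavior of the followers, and the followers then play a Nash equilibrium (see \cite{HLO}, \cite{Olsder}). A leader with bounded resources relies on threats. Punishment strategies were applied to differential Stackelberg games in \cite{Kleimenov} and \cite{AB}. Averboukh \cite{Averboukh} used them for static and differential games with many followers. In his characterization an outcome can be induced if and only if every follower, at every time, gets at least the lower value of a zero-sum game against the leader. We call this the punishment constraint. Its sufficiency rests on exact observation of every follower.

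It is known that noise can destroy such threats in a large population. Levine and Pesendorfer \cite{LP} showed this for a noisy aggregate, and Fudenberg, Levine and Pesendorfer \cite{FLP} for individual signals; see also \cite{AS}. Sugaya and Wolitzky \cite{SW} obtained quantitative impossibility results and near converses for repeated games with finitely many actions, using $\chi^2$-divergence and channel capacity. The failure of smooth finite-energy incentive strategies in the mean field limit is studied in \cite{SBB}.

Here we ask how accurate the observations must be for the characterization of \cite{Averboukh} to survive, and what replaces it when they are less accurate. With continuous actions there are two further regimes between the inverse and the ordinary Stackelberg game. Let each of $n$ followers be observed with Gaussian noise of size $\sigma$. A deviation of size $h$ shifts the normalized sum of the signals by $h/(\sigma\sqrt n)$. It shifts their normalized sum of squares by about $h^2/(\sigma^2\sqrt n)$. It stands out among all signals if $h\gg\sigma\sqrt{\log n}$. Accordingly, as the noise grows, the leader loses control of the slope of a follower's payoff at $\sigma\asymp n^{-1/2}$, then of its curvature at $\sigma\asymp n^{-1/4}$, and only much later of distant deviations. We prove that this list of losses is complete (in one regime, for generic payoffs only), and we identify the limit value at both polynomial scales. At the first of them the equilibrium constraint reduces to a first-order condition and the punishment constraint, without any concavity. For a single agent the first-order approach fails in general \cite{Mirrlees}; see \cite{AW} for recent sufficient conditions.

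We work with identical followers who interact through an average and have smooth payoffs, unconstrained open-loop controls and a quadratic control cost. The leader's control enters the payoffs but not the dynamics. She may randomize, and she may charge all followers a common fine not exceeding $\kappa$. We let $\kappa\to0$ after $n\to\infty$; this replaces a constraint qualification. The scale $\sigma\asymp(\log n)^{-1/2}$ itself is not treated.

The averaging argument behind our upper bounds comes from \cite{FLP}, \cite{AS}, and its use with likelihood ratios in the logarithmic regime follows \cite{SW}. The three statistics above are classical in signal detection \cite{IS}. What is new is the two intermediate regimes, the two critical limit problems, and the construction of exact equilibria matching the upper bounds.

Section \ref{sec_games} introduces the games and the limit problems. Section \ref{sec_char} contains the necessary conditions, their converse, the characterization theorem, and a comparison with the ordinary Stackelberg solution. Generic games are treated in Section \ref{sec_gen}.

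\section{Static and Differential Games}\label{sec_games}
\subsection{Case of Finitely Many Followers}

Player $0$ is the leader and players $1,\dots,n$ are the followers. Each follower chooses an element of a Hilbert space $H$ with norm $|\cdot|$. One notation will serve for two kinds of games.

In the \emph{static game} $H=\R^d$, the time set is $\T=\{0\}$, $\lambda=\delta_0$, and $x_0(u)=(Ku)(0)=u$. The noises $B_i(0)$ are independent standard Gaussian vectors.

In the \emph{differential game} $H=L^2([0,T];\R^d)$, $\T=[0,T]$, $\lambda=dt+\delta_T$, and $(Ku)(t)=\int_0^tu$. The state $x_t(u)$ of a follower solves
$$\dot x=f(t,x)+u(t),\qquad x(0)=x_*.$$
The noises $B_i$ are independent standard Brownian motions.

The leader observes $Y_i=Ku_i+\sigma B_i$, $i=1,\dots,n$. An \emph{incentive strategy} $\alpha$ is a Borel rule which assigns to these observations and to an independent random variable a control $u_0:\T\to P_0$ and a fine $s\in[0,\kappa]$. Here $\kappa\le1$, and $u_0(t)$ may depend on the observations only up to time $t$. Put
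$$z^n_t=\frac1n\sum_j\phi(x_t(u_j)),\qquad z^{-i}_t=\frac1{n-1}\sum_{j\ne i}\phi(x_t(u_j)).$$
The players maximize
$$J_0=\E\int g_0(t,u_0(t),z_t^n)\,d\lambda,\qquad
J_i=\E\Big[\int g(t,u_0(t),x_t(u_i),z_t^{-i})\,d\lambda-\tfrac12|u_i|^2-s\Big].$$
The atom of $\lambda$ carries the terminal payoffs. We assume the following.
\begin{itemize}
\item $P_0$ is a compact metric space. The function $f$ is continuous and has bounded continuous $x$-derivatives of orders $1,2,3$. The function $\phi:\R^d\to\R^{d'}$ is bounded together with two derivatives.
\item $g_0(t,a,z)$ is bounded, Borel in $t$, continuous in $a$, and uniformly Lipschitz in $z$.
\item $g(t,a,x,z)$ is Borel in $t$. This function and each of its derivatives in $(x,z)$ are bounded and continuous in $(a,x,z)$. Such functions form a Fr\'echet space $\mathcal G$ under the supremum norms of these derivatives.
\end{itemize}

The followers may use independent mixed strategies $\mu_i$, that is, probabilities on $H$. Let $\mathcal E(\alpha)$ be the set of their Nash equilibria under $\alpha$.

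\begin{De}
The inverse Stackelberg value is $V_n(\sigma,\kappa)=\sup_\alpha\sup_{\mu\in\mathcal E(\alpha)}J_0$.
\end{De}

It is nondecreasing in $\kappa$. It is nonincreasing in $\sigma$, since the leader can add noise herself.

Fix $R$ with $R^2/2>2\lambda(\T)\sup|g|+1$. Every control outside the ball $U=\{|u|\le R\}$ is worse for a follower than the zero control. We give $U$ the weak topology, in which it is compact. The operator $K:H\to C(\T;\R^d)$ is compact and injective. Hence the norm $\|h\|=\max_t|(Kh)(t)|$ metrizes the weak topology on bounded sets. Moreover, for every constant $C$ and every finite-rank operator $Q$ there is a finite-rank operator $M\ge0$ such that
\begin{equation}\label{ehrling}
C(\|h\|+|Qh|)^2\le\tfrac14|h|^2+\langle Mh,h\rangle,\qquad h\in H.
\end{equation}
Finally, $x(u)=S(Ku)$, where $S$ is a nonanticipative map of $C(\T;\R^d)$ into itself. By Gronwall's inequality its derivatives of orders $1,2,3$ are bounded.

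\subsection{Limit Problems}

An \emph{outcome} is a pair $(\nu,m)$, where $\nu=(\nu_t)$ is a Borel family of probabilities on $P_0$ and $m$ is a probability on $U$. A measure written in place of the argument $a$ means integration in $a$. For a given outcome put $z_t=\int\phi(x_t(u))\,m(du)$ and
\begin{gather*}
J_0(\nu,m)=\int g_0(t,\nu_t,z_t)\,d\lambda,\\
\Gamma(u)=\int g(t,\nu_t,x_t(u),z_t)\,d\lambda,\qquad F(u)=\Gamma(u)-\tfrac12|u|^2.
\end{gather*}
Thus $F$ is the payoff of a follower to whom nobody reacts. The maps $\Gamma$, $\nabla\Gamma$, $\nabla^2\Gamma$ are weak-to-norm continuous on $U$, and the operators $\nabla^2\Gamma(u)$ are compact. In particular, the critical points of $F$ in $U$ form a norm-compact set. In the differential game $\nabla F(u)=0$ is the Pontryagin system
\begin{equation}\label{pmp}
\dot x=f(t,x)+u,\quad -\dot u=f_x^\top u+g_x(t,\nu_t,x,z_t),\quad u(T)=g_x(T,\nu_T,x(T),z_T),
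\end{equation}
and $\nabla^2F(u)\le0$ is the Jacobi condition on the second variation.

For $\tau\in\T$ let $u_{<\tau}=u\mathbf 1_{[0,\tau)}$, which is zero in the static game, and let $u\oplus_\tau v=u_{<\tau}+v-v_{<\tau}$. Put $\underline g=\min_ag$. Define $F^\tau$ as $F$, but with $\underline g(t,x,z_t)$ in place of $g(t,\nu_t,x,z_t)$ for $t\ge\tau$. The largest gain from a deviation which is punished at once is
$$\Lambda(u)=\sup_{\tau\in\T,\ v\in H}F^\tau(u\oplus_\tau v)-F(u).$$
This function is lower semicontinuous on $U$. The counterpart of the punishment constraint of \cite{Averboukh} is
$$\cC=\{(\nu,m):\Lambda\le0\text{ on }\supp m\}.$$

At the critical scales the leader also reacts to Gaussian fluctuations of the signals. Let $H_1=H$, and let $H_2$ be the space of self-adjoint Hilbert--Schmidt operators on $H$; its norm is also written $|\cdot|$. Let $H_1(t)$ consist of the controls vanishing after $t$; in the static game $H_1(0)=H$. Let $H_2(t)$ be the closed span of $h\otimes h$, $h\in H_1(t)$. For $k\in\{1,2\}$ put $\cK=L^2(m;H_k)$ and $\cK(t)=L^2(m;H_k(t))$. Let $W$ be a white noise on $\cK$, that is, a centered Gaussian family with $\E W(\psi)W(\psi')=\langle\psi,\psi'\rangle_\cK$.

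\begin{De}
A \emph{scheme of order $k$} for $(\nu,m)$ is a jointly measurable family of random probabilities $\pi_t$ on $P_0$ such that, for $\lambda$-a.e.\ $t$, $\pi_t$ is a function of $W|_{\cK(t)}$ and $\E\pi_t=\nu_t$.
\end{De}

To define the incentive created by a scheme, multiply $g$ by a smooth cutoff in $x$ and expand it in a Fourier series. On the states reachable with $|u|\le R+1$ this gives
\begin{equation}\label{fourier}
g(t,a,x,z)=\sum_l\theta_l(t,a,z)e_l(x).
\end{equation}
Here the $e_l$ are bounded by $1$ together with two derivatives, $\theta_l$ is bounded by $C_l$ and is $C_l$-Lipschitz in $z$, and $\sum C_l<\infty$. We fix this expansion. Define $q_{t,l}\in\cK(t)$ and the \emph{incentive} $I\in\cK$ by
\begin{equation}\label{incentive}
\langle q_{t,l},\psi\rangle_\cK=\E[\theta_l(t,\pi_t,z_t)W(\psi)],\qquad
I(u)=\sum_l\int e_l(x_t(u))\,q_{t,l}(u)\,d\lambda.
\end{equation}
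The series converges because $\|q_{t,l}\|_\cK\le C_l$.

We call a scheme \emph{finite} if it has the following form. There are finitely valued Borel maps $\psi_j:U\to H_k(t_j)$, $j=1,\dots,N$, and $\pi_t=\pi_t(\cdot|\zeta)$, where $\zeta_j=W(\psi_j)$. The kernel $\pi_t(\cdot|\zeta)$ depends only on the $\zeta_j$ with $t_j\le t$, and its $\zeta$-derivatives of each order are uniformly bounded in total variation. In this case Gaussian integration by parts gives
\begin{equation}\label{finiteI}
I(u)=\sum_j\psi_j(u)\int\E\,\partial_{\zeta_j}g\big(t,\pi_t(\cdot|\zeta),x_t(u),z_t\big)\,d\lambda.
\end{equation}
The constant scheme $\pi_t=\nu_t$ has $N=0$ and $I=0$.

Put $\cC_1(0)=\cC$. The other limit sets are the subsets of $\cC$ given by the following conditions, in which $0<c<\infty$ and relations hold $m$-a.e.:
\begin{align*}
\cC_1(c):&\quad c\nabla F+I=0\ \text{ for some scheme of order }1;\\
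\cC_1(\infty):&\quad \nabla F=0;\\
\cC_2(c):&\quad \nabla F=0,\ \ c\nabla^2F+\sqrt2\,I\le0\ \text{ for some scheme of order }2;\\
\cC_2(\infty):&\quad \nabla F=0,\ \ \nabla^2F\le0;\\
\mathcal L:&\quad\text{for some $r>0$, each $u\in\supp m$ maximizes $F$ on $\{|v-u|\le r\}$};\\
\mathcal S:&\quad\text{each $u\in\supp m$ maximizes $F$ on $H$}.
\end{align*}
Each set contains the next one. Maximizing $J_0$ over $\mathcal S$ is the ordinary mean field Stackelberg problem, in which the leader announces $\nu$ and does not react. There the constraint $\Lambda\le0$ is automatic, since $F^\tau\le F$.

The set $\mathcal S$ is nonempty. Indeed, fix $\nu$ and assign to $m$ the set of probabilities $m'$ on $U$ maximizing $\int F\,dm'$. This objective is the sum of a continuous function of $(m,m')$ and an upper semicontinuous function of $m'$. So the map has a closed graph, and the Kakutani--Fan--Glicksberg theorem gives a fixed point.

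\section{Characterization of the Limit Value}\label{sec_char}

From now on $\sigma=\sigma_n\to0$. Let $\xi_i(h)=\xi_i^{(1)}(h)$ be the Wiener integral $\int h\,dB_i$, or $\langle h,B_i(0)\rangle$ in the static game. Let $\xi_i^{(2)}$ be the linear isometry from $H_2$ to centered random variables given by
$$\xi_i^{(2)}(h\otimes h)=(\xi_i(h)^2-|h|^2)/\sqrt2.$$
We use two standard facts \cite{Janson}. First, $\E\xi_i^{(k)}(A)^4\le C|A|^4$. Second, if $A\perp H_k(\tau)$, then $\xi^{(k)}_i(A)$ has zero conditional mean given $B_i$ up to time $\tau$.

\subsection{Necessary Conditions}

\begin{Lm}\label{lm_nec}
Let $n\to\infty$ along a subsequence, let $\alpha^n$ be incentive strategies with fines at most $\kappa_n\to0$, and let $\mu^n\in\mathcal E(\alpha^n)$. Along a further subsequence the leader's payoffs tend to $J_0(\nu,m)$ for some $(\nu,m)\in\cC$. Moreover,
\begin{enumerate}
\item if $\sigma^k\sqrt n\to c\in(0,\infty]$, where $k\in\{1,2\}$, then $(\nu,m)\in\cC_k(c)$;
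\item if $\sigma^2\log n\to\infty$, then $(\nu,m)\in\mathcal S$.
\end{enumerate}
\end{Lm}

\begin{proof}
\emph{Step 1: the limit outcome.} The measures $\mu^n_i$ are carried by $U$. Pass to a subsequence along which
$$\frac1n\sum_i\mu_i^n\to m,\qquad \lambda(dt)\,\mathrm{Law}(u_0(t))\to\lambda(dt)\,\nu_t.$$
The $t$-marginal is fixed, so here and below the test functions need only be Borel in $t$. By independence, $z^n_t\to z_t$ in $L^2$ for each $t$. Hence the leader's payoffs tend to $J_0(\nu,m)$.

\emph{Step 2: averaging.} Let $X_i$ be a function of $(u_i,B_i)$ with $\E X_i^2\le w$, and let $\bar X=\frac1n\sum X_i$. The $X_i$ are independent and $|z_t^{-i}-z_t^n|\le C/n$. Therefore
\begin{equation}\label{decouple}
\begin{gathered}
\Big|\frac1n\sum_i\E[\theta_l(t,u_0(t),z_t^{-i})X_i]-\E[\theta_l(t,u_0(t),z_t^n)\bar X]\Big|\le\frac{CC_l\sqrt w}n,\\
\E|\bar X-\E\bar X|^2\le w/n.
\end{gathered}
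\end{equation}
Introduce the random function
$$\Gamma_i(v)=\int g(t,u_0(t),x_t(v),z_t^{-i})\,d\lambda-s,$$
in which the realized reaction of the leader does not vary with $v$. For $\chi\in C(U)$, $\chi\ge0$, write $\Av[Z_i]=\frac1n\sum_i\E[\chi(u_i)Z_i]$. Let $\partial_h$ be the derivative in the direction $h\in H$. Apply (\ref{decouple}) to each term of (\ref{fourier}), treating the fine as one more term with a coefficient bounded by $\kappa_n$. For $r=0,1,2$ and $A\in H_k$ we get
\begin{equation}\label{av}
\Av[\partial_h^r\Gamma_i(u_i)]\to\int\chi\,\partial_h^r\Gamma\,dm,\qquad
\Av[\partial_h^r\Gamma_i(u_i)\,\xi_i^{(k)}(A)]=O(n^{-1/2}).
\end{equation}
The first relation remains true if the time integrals are restricted to $t\ge\tau$.

\emph{Step 3: the white noise.} Fix $k$. We claim that, along a subsequence, there is a scheme of order $k$ such that for all $\chi$ and $A\in H_k$
\begin{equation}\label{avI}
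\sqrt n\,\Av[\Gamma_i(u_i)\,\xi_i^{(k)}(A)]\to\int\chi\,\langle I,A\rangle\,dm.
\end{equation}
For arbitrary $\chi\in C(U)$ put $W_n(\chi A)=n^{-1/2}\sum_i\chi(u_i)\xi_i^{(k)}(A)$. Its $L^2$ norm is at most $|A|\max|\chi|$. By Lyapunov's central limit theorem, the finite-dimensional laws of $W_n$ converge to those of $W$.

Let $\mathcal D$ be the family of products $\chi A$ with factors from countable dense subsets of $C(U)$ and $H_k$. The measures $\lambda(dt)\,\mathrm{Law}(u_0(t),W_n|_{\mathcal D})$ are tight. Disintegrating a limit point with respect to $t$ and $W|_{\mathcal D}$, we obtain random probabilities $\pi_t$ with $\E\pi_t=\nu_t$. By uniform integrability, for every Borel set $\T'\subset\T$
\begin{equation}\label{weak}
\int_{\T'}\E[\theta_l(t,u_0(t),z_t^n)W_n(\chi A)]\,d\lambda\to\int_{\T'}\E[\theta_l(t,\pi_t,z_t)W(\chi A)]\,d\lambda.
\end{equation}
This holds on $\mathcal D$, and then for all $\chi$ and $A$ by the $L^2$ bound. The map $t\mapsto\chi\, e_l(x_t(\cdot))\in C(U)$ is continuous, so it is a uniform limit of step functions. Thus (\ref{decouple}) and (\ref{weak}) give (\ref{avI}), with $q_{t,l}\in\cK$ and $I$ defined by (\ref{incentive}).

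It remains to make $\pi$ nonanticipative. The left side of (\ref{weak}) vanishes if $\T'\subset[0,\tau]$ and $A\perp H_k(\tau)$. Using rational $\tau$, we find that $q_{t,l}\in\cK(t)$ for $\lambda$-a.e.\ $t$. Replace $\pi_t$ by a jointly measurable version of its conditional expectation given $W|_{\cK(t)}$. This preserves $\nu_t$ and projects $q_{t,l}$ onto $\cK(t)$. Hence it preserves $I$, and the claim follows.

\emph{Step 4: the punishment constraint.} Fix $\tau$ and $v$. If follower $i$ replaces $u_i$ by $u_i\oplus_\tau v$, nothing changes before $\tau$, and from $\tau$ on he receives at least $\underline g$. Multiply the resulting equilibrium inequality by $\chi(u_i)$ and average. By (\ref{av}) and the weak lower semicontinuity of $|u-u_{<\tau}|^2$,
$$\int\chi(u)\,[F^\tau(u\oplus_\tau v)-F(u)]\,m(du)\le0.$$
The bracket is lower semicontinuous in $u$, so it is nonpositive on $\supp m$. Thus $(\nu,m)\in\cC$.

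\emph{Step 5: the other constraints.} Now $\sigma>0$. Let $\Pi_i(v)$ be the payoff of follower $i$ from the control $v$, and let $\E_u$ be the expectation when he plays $u$. The Cameron--Martin formula gives
\begin{equation}\label{CM}
\begin{gathered}
\Pi_i(u+h)=\E_u[\Gamma_i(u+h)L_i(h)]-\tfrac12|u+h|^2,\\
L_i(h)=\exp\big(\xi_i(h)/\sigma-|h|^2/(2\sigma^2)\big).
\end{gathered}
\end{equation}
Almost surely $u_i$ maximizes $\Pi_i$ on $H$. Differentiating (\ref{CM}) once and twice, we obtain
\begin{gather*}
\Av\Big[\partial_h\Gamma_i(u_i)-\langle u_i,h\rangle+\frac1\sigma\Gamma_i(u_i)\xi_i(h)\Big]=0,\\
\Av\Big[\partial_h^2\Gamma_i(u_i)-|h|^2+\frac2\sigma\partial_h\Gamma_i(u_i)\xi_i(h)+\frac{\sqrt2}{\sigma^2}\Gamma_i(u_i)\xi_i^{(2)}(h\otimes h)\Big]\le0.
\end{gather*}
Let $\sigma\sqrt n\to c>0$, and agree that $1/\infty=0$. By (\ref{av}) and (\ref{avI}) the first relation becomes $\int\chi\langle\nabla F+I/c,h\rangle\,dm=0$. If $\sigma^2\sqrt n\to c>0$, then $\sigma\sqrt n\to\infty$. In this case $\nabla F=0$, and the second relation becomes
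$$\int\chi\,\langle(\nabla^2F+\sqrt2I/c)h,h\rangle\,dm\le0.$$
Since $\chi\ge0$ and $h$ are arbitrary, statement 1 follows.

Let $\sigma^2\log n\to\infty$ and $v\in U$. Given $u_i$, the variable $L_i(v-u_i)$ has mean $1$ and second moment at most $e^{4R^2/\sigma^2}=o(n)$. By (\ref{decouple}) and (\ref{CM}), $\Av[\Pi_i(v)]\to F(v)\int\chi\,dm$. On the other hand, $\limsup\Av[\Pi_i(u_i)]\le\int\chi F\,dm$. As $F$ is upper semicontinuous, $F\ge F(v)$ on $\supp m$. This proves statement 2.
\end{proof}

\subsection{Construction of Incentive Strategies}

The converse needs two preparatory lemmas. Suppose the leader wants follower $i$ to play $\bar u_i$. Let $\eta_i=\eta_i^{(1)}$ and $\eta_i^{(2)}$ be the functionals $\xi_i^{(1)}$ and $\xi_i^{(2)}$ evaluated at $(Y_i-K\bar u_i)/\sigma$ instead of $B_i$. If he plays $\bar u_i+h$, then almost surely
\begin{equation}\label{shift}
\eta_i(b)=\xi_i(b)+\frac{\langle b,h\rangle}\sigma,\qquad
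\eta_i^{(2)}(A)=\xi_i^{(2)}(A)+\frac{\sqrt2\,\xi_i(Ah)}\sigma+\frac{\langle Ah,h\rangle}{\sqrt2\,\sigma^2}.
\end{equation}
The first lemma shows that one common fine can correct the slopes and the curvatures of all $n$ payoffs at once.

\begin{Lm}\label{lm_fine}
Let $\sigma,\kappa>0$ and $\beta=12/\kappa$. Let vectors $b_i\in H$ and finite-rank operators $M_i\ge0$ satisfy
$$\sigma^2\sum_i|b_i|^2\le(\kappa/12)^2,\qquad\sigma^4\sum_i|M_i|^2\le(\kappa/180)^2.$$
There is a fine with values in $[0,2\kappa/3]$ whose expectation grows by at least
$$\beta^{-1}\sin(\beta\langle b_i,h\rangle)+\min\{\langle M_ih,h\rangle,\kappa/180\}$$
whenever a single follower $i$ passes from $\bar u_i$ to $\bar u_i+h$.
\end{Lm}

\begin{proof}
Put $Z_1=\beta\sigma\sum_j\eta_j(b_j)$. If nobody deviates, it is a centered Gaussian variable with variance $w\le1$. The fine
$$s_1=\kappa/6+\beta^{-1}e^{w/2}\sin Z_1$$
lies in $[0,\kappa/3]$. After the deviation its mean equals $\kappa/6+\beta^{-1}\sin(\beta\langle b_i,h\rangle)$.

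Next put $A_j=180\sigma^2M_j/\kappa$, so that $\sum|A_j|^2\le1$. Let
$$Z_2=\sqrt2\sum_j\eta_j^{(2)}(A_j),\qquad s_2=\frac\kappa3\min\{1,(Z_2+2)^+/5\}.$$
If nobody deviates, $Z_2$ is centered with variance at most $2$. So $|Z_2|\le2$ with probability at least $1/2$.

For a standard Gaussian $\xi$, the law of $(\xi+y)^2$ is that of $\xi^2$ plus an independent nonnegative variable with mean $y^2$ and variance $4y^2$. This is the Poisson mixture representation of the noncentral $\chi^2$ law. Apply it in an eigenbasis of $A_i$, whose eigenvalues lie in $[0,1]$. In law, the deviation adds to $Z_2$ an independent variable $D\ge0$ with mean $\delta=\langle A_ih,h\rangle/\sigma^2$ and variance at most $4\delta$. If $\delta>0$, the Cauchy--Schwarz inequality gives
$$\E\min\{D,1\}\ge\E\frac D{1+D}\ge\frac{\delta^2}{\E[D(1+D)]}\ge\frac\delta{5+\delta}\ge\frac16\min\{\delta,1\}.$$
Hence $\E s_2$ grows by at least $\frac\kappa3\cdot\frac12\cdot\frac15\cdot\frac16\min\{\delta,1\}$, which equals $\min\{\langle M_ih,h\rangle,\kappa/180\}$. The required fine is $s_1+s_2$.
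\end{proof}

\begin{Lm}\label{lm_approx}
Let $c<\infty$ and $\eps>0$. For every outcome in $\cC_k(c)$ there is an outcome $(\nu,m)$ with a finite scheme of order $k$ such that the two values of $J_0$ differ by at most $\eps$, $\supp m$ is norm-compact, $\Lambda\le\eps$ on $\supp m$, and
\begin{align}
&\|c\nabla F+I\|_\cK\le\eps&&\text{if }k=1,\label{res1}\\
&\nabla F=0\text{ on }\supp m,\quad\|(c\nabla^2F+\sqrt2I)^+\|_\cK\le\eps&&\text{if }k=2.\label{res2}
\end{align}
For $k=1$, $c=0$ the scheme is constant.
\end{Lm}

\begin{proof}
Let $c>0$, and let $\pi$ be the scheme of the given outcome. Take a partition $0=\tau_0<\dots<\tau_p=T$. In each space $\cK(\tau_r)\ominus\cK(\tau_{r-1})$ choose an orthonormal basis of finitely valued maps, keep finitely many of its elements $\psi_j$, and put $t_j=\tau_r$ for them. In the static game use a basis of $\cK$ and $t_j=0$. Let $Q_t$ be the projection onto the span of $\{\psi_j:t_j\le t\}$.

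Let $\tilde\pi_t(\cdot|\zeta)$ be the conditional expectation of $\pi_t$ given $\{\zeta_j:t_j\le t\}$. For $0<\varrho<1$ and an independent standard Gaussian vector $\zeta'$ put
$$\pi'_t(\cdot|\zeta)=\E_{\zeta'}\,\tilde\pi_t\big(\cdot\,|\,\varrho\zeta+\sqrt{1-\varrho^2}\,\zeta'\big).$$
This is a finite scheme for the same outcome, and it replaces $q_{t,l}$ by $\varrho Q_tq_{t,l}$. Its incentive $I'$ satisfies
$$\|I-I'\|_\cK\le\sum_l\int\|q_{t,l}-\varrho Q_tq_{t,l}\|_\cK\,d\lambda.$$
By dominated convergence the right side is arbitrarily small if the partition is fine, enough basis elements are kept, and $\varrho$ is close to $1$.

If $k=2$, then $c\nabla^2F+\sqrt2I'\le\sqrt2(I'-I)$. The min-max principle for eigenvalues yields (\ref{res2}). The support is norm-compact because it consists of critical points.

If $k=1$, we also condition $m$ on a norm-compact set of measure close to $1$. Such a set exists because the weak and the strong Borel sets coincide. Keep the maps $\psi_j$ and the kernels $\pi'_t(\cdot|\zeta)$, or the constant scheme if $c=0$, and recompute $\nu$ and $z$. The covariance of $\zeta$ changes arbitrarily little. So do $J_0$ and, uniformly on $U$, the functions $\Lambda$, $\nabla F$ and (\ref{finiteI}). This gives (\ref{res1}) and the other properties.
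\end{proof}

We can now prove the converse of Lemma \ref{lm_nec}.

\begin{Lm}\label{lm_suff}
Let $0<\kappa\le1$, $\eps=\kappa/1000$ and $0<\sigma_n\to0$. Let $(\nu,m)$ be an outcome such that $\supp m$ is norm-compact and $\Lambda\le\eps$ on it. Assume one of the following:
\begin{itemize}
\item[(a)] $\sigma\sqrt n\to c<\infty$, and a finite scheme, constant if $c=0$, satisfies (\ref{res1});
\item[(b)] $\sigma\sqrt n\to\infty$, $\sigma^2\sqrt n\to0$, and $\nabla F=0$ on $\supp m$;
\item[(c)] $\sigma^2\sqrt n\to c\in(0,\infty)$, and a finite scheme satisfies (\ref{res2});
\item[(d)] $\sigma^2\sqrt n\to\infty$, $\sigma^2\log n\to0$, and each $u\in\supp m$ maximizes $F$ on the ball of a fixed radius $r>0$ around $u$;
\item[(e)] $\sigma^2\log n\to\infty$ and $(\nu,m)\in\mathcal S$.
\end{itemize}
Then for all large $n$ there are an incentive strategy with fine at most $\kappa$ and an exact pure Nash equilibrium under it such that the leader's payoffs tend to $J_0(\nu,m)$.
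\end{Lm}

\begin{proof}
In cases (b), (d), (e) we use the constant scheme. Put
$$\cN_\rho=\{h:|h|\le2R,\ \|h\|\le2\rho\}.$$
We shall take $\rho$ small and then $n$ large. The symbol $\omega(\rho)$ denotes bounds which are independent of $n,i,h$ and tend to zero with $\rho$. The symbols $O$ and $o$ refer to $n\to\infty$ with $\rho$ fixed, and are uniform in $i,h$. On $\cN_\rho$ we have $|\langle b,h\rangle|\le\omega(\rho)$ and $|Ah|\le\omega(\rho)$, uniformly over relatively compact sets of vectors $b$ and of compact operators $A$.

\emph{Step 1: the basic strategy.} Sample $\bar u_1,\dots,\bar u_n$ independently from $m$, and let $\bar z^{-i}$ be the corresponding averages. By Chebyshev's inequality we can fix a realization in $\supp m$ with two properties. First, $\int|\bar z_t^{-i}-z_t|\,d\lambda=O(n^{-1/2})$. Second, the empirical means of $\langle\psi_j,\psi_{j'}\rangle$ and of the squared norm of the residual in (\ref{res1}) or (\ref{res2}) are within $O(n^{-1/2})$ of their $m$-means.

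The basic strategy charges no fine and draws $u_0(t)$ from $\pi_t(\cdot|\zeta^n)$, where
$$\zeta_j^n=n^{-1/2}\sum_i\eta_i^{(k)}(\psi_j(\bar u_i)).$$
It is nonanticipative. Let $\Pi_i(v)$ be the payoff of follower $i$ when he plays $v$ and each other follower $j$ plays $\bar u_j$. Let $\bar\zeta^n$ be the value of $\zeta^n$ when nobody deviates, and put
$$F_i(v)=\int\E\,g\big(t,\pi_t(\cdot|\bar\zeta^n),x_t(v),\bar z_t^{-i}\big)\,d\lambda-\tfrac12|v|^2.$$
The covariances of $\bar\zeta^n$ and $\zeta$ differ by $O(n^{-1/2})$. By Lindeberg's replacement argument, so do the expectations of test functions with three bounded derivatives. Consequently
\begin{equation}\label{FiF}
F_i-F=O(n^{-1/2})\quad\text{uniformly, together with two derivatives.}
\end{equation}
For the constant scheme $\Pi_i=F_i$.

\emph{Step 2: small deviations.} Put $b_i=\nabla\Pi_i(\bar u_i)$. We find finite-rank operators $M_i\ge0$ and numbers $\gamma_n$ with $\sqrt n\gamma_n\to\infty$ such that
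\begin{equation}\label{budget}
\limsup_n\sigma^2\sum_i|b_i|^2\le\eps^2,\qquad\limsup_n\sigma^4\sum_i|M_i|^2\le\eps^2,
\end{equation}
and, for small $\rho$, large $n$ and $h\in\cN_\rho$,
\begin{equation}\label{local}
\begin{gathered}
\Pi_i(\bar u_i+h)-\Pi_i(\bar u_i)\le\langle b_i,h\rangle+\langle M_ih,h\rangle-\gamma_n|h|^2,\\
\langle M_ih,h\rangle\le\kappa/180.
\end{gathered}
\end{equation}
In case (e) we obtain (\ref{local}) for all $|h|\le2R$.

\emph{Cases (a), (b).} By (\ref{shift}) a deviation shifts $\zeta^n_j$ by $\langle\psi_j(\bar u_i),h\rangle/(\sigma\sqrt n)$. Hence the second derivative of $\Pi_i+\frac12|\cdot|^2$ in the direction $h$ is at most $C(\|h\|+|Qh|)^2$, where $Q$ projects onto the span of the values of the $\psi_j$. By (\ref{ehrling}), we get (\ref{local}) with a fixed $M_i=M$ and $\gamma_n=1/4$. The second bound in (\ref{budget}) holds since $\sigma^4n\to0$. In case (b), $b_i=O(n^{-1/2})$ by (\ref{FiF}). In case (a), formula (\ref{finiteI}) gives
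\begin{equation}\label{bi}
b_i=\nabla F(\bar u_i)+I(\bar u_i)/c+o(1),
\end{equation}
where the second term is absent if $c=0$. So $\sigma^2\sum|b_i|^2\to\|c\nabla F+I\|_\cK^2\le\eps^2$.

\emph{Case (c).} By (\ref{shift}) a deviation shifts $\zeta_j^n$ by $y_j+y_j'$, where
$$y_j=\frac{\langle\psi_j(\bar u_i)h,h\rangle}{\sqrt2\,\sigma^2\sqrt n},\qquad
y_j'=\frac{\sqrt2\,\xi_i(\psi_j(\bar u_i)h)}{\sigma\sqrt n}.$$
Under $B_i\mapsto-B_i$ the vector $\bar\zeta^n$ is even and $y'$ is odd. So the term linear in $y'$ in Taylor's formula has zero mean, and dropping $y'$ changes the payoff by $O(\E|y'|^2)=o(1)|h|^2$. Further, $|y|\le C|h|^2$ and $|y|\le\omega(\rho)$ on $\cN_\rho$. Put $A(u)=\nabla^2F(u)+\sqrt2I(u)/c$. Expanding in $y$ and in $h$, and using (\ref{finiteI}), (\ref{FiF}), we get
$$\big|\Pi_i(\bar u_i+h)-\Pi_i(\bar u_i)-\langle\nabla F_i(\bar u_i),h\rangle-\tfrac12\langle A(\bar u_i)h,h\rangle\big|\le(\omega(\rho)+o(1))|h|^2.$$
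In particular $b_i=\nabla F_i(\bar u_i)=O(n^{-1/2})$.

The operators $A(u)+\mathrm{Id}$, $u\in\supp m$, form a relatively compact set of compact operators. Hence the number of eigenvalues of $A(u)$ above $-1/2$ is bounded by some $p$. For $0<\gamma\le1/8$ put $M_i=\frac12(A(\bar u_i)+4\gamma\,\mathrm{Id})^+$. These operators also lie in a fixed relatively compact set of finite-rank operators, and
$$\tfrac12A(\bar u_i)\le M_i-2\gamma\,\mathrm{Id},\qquad|M_i|\le\tfrac12|A(\bar u_i)^+|+2\gamma\sqrt p.$$
Choose $\gamma$ with $4c\gamma\sqrt p\le\eps$. Then (\ref{res2}) yields (\ref{budget}), and (\ref{local}) holds with $\gamma_n=\gamma$.

\emph{Cases (d), (e).} Since $\bar u_i$ is a critical point, (\ref{ehrling}) gives
$$F(\bar u_i+h)-F(\bar u_i)\le C\|h\|^2-\tfrac12|h|^2\le\langle Mh,h\rangle-\tfrac14|h|^2.$$
In case (e) the left side is nonpositive for all $h$. In case (d) it is nonpositive on $\cN_\rho$ for small $\rho$: either $|h|\le r$, or the middle expression is negative. A nonpositive number does not decrease when multiplied by $\delta_n=1/(\sigma\sqrt n)\le1$. Thus the left side is at most $\delta_n(\langle Mh,h\rangle-\frac14|h|^2)$. We have $\delta_n\to0$ and $\sqrt n\delta_n\to\infty$. So (\ref{FiF}) gives (\ref{local}) with $M_i=\delta_nM$, $\gamma_n=\delta_n/8$ and $b_i=O(n^{-1/2})$. Both expressions in (\ref{budget}) are $O(\sigma^2)$.

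\emph{Step 3: the punishment.} In cases (a)--(d) we add an alarm to the basic strategy. It goes off at the first time when $|Y_j(t)-(K\bar u_j)(t)|\ge\rho$ for some $j$; take the least such $j$. From then on the leader plays a Borel selection of minimizers of $g(t,\cdot,S(Y_j)(t),\bar z_t^{-j})$, and she charges the fine $\kappa/3$. Let $\Pi_i+\Delta_i$ be the new payoff of follower $i$.

Consider the event $\Omega=\{\sigma\max_{j,t}|B_j(t)|<\rho/2\}$. We have $\mathbb P(\Omega^c)\le Cn\exp(-\rho^2/(C\sigma^2))$. Since $\sigma^2\log n\to0$, it follows that
$$\sigma^{-2}\,\mathbb P(\Omega^c)^{1/2}=O(1/n).$$
If $\|v-\bar u_i\|\le\rho/2$, there is no alarm on $\Omega$. Write (\ref{CM}) at the point $v$ for both strategies, subtract, differentiate, and apply the Cauchy--Schwarz inequality. This shows that $\Delta_i$ and its first two derivatives are $O(1/n)$ at all such $v$.

Now let $v$ be arbitrary. On $\Omega$ only follower $i$ can set off the alarm, and $|S(Y_i)(t)-x_t(v)|\le C\rho$. After the alarm he receives at time $t$ at most
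\begin{equation}\label{punish}
\underline g(t,x_t(v),\bar z_t^{-i})+C\rho,
\end{equation}
and he pays $\kappa/3$. For small $\rho$ the alarm therefore cannot benefit him on $\Omega$. Thus $\Delta_i(v)\le O(1/n)$ for all $v$.

Put $b_i'=\nabla\Delta_i(\bar u_i)=O(1/n)$. For $\|h\|\le\rho/2$ use Taylor's formula. For $\|h\|>\rho/2$ use the last bound and $|h|\ge\rho/C$. In both cases
\begin{equation}\label{alarm}
\Delta_i(\bar u_i+h)-\Delta_i(\bar u_i)\le\langle b_i',h\rangle+O(1/n)|h|^2.
\end{equation}
In case (e) there is no alarm, and we put $\Delta_i=0$, $b_i'=0$.

\emph{Step 4: the equilibrium.} By (\ref{budget}), Lemma \ref{lm_fine} applies to $b_i+b_i'$ and $M_i$ for large $n$. Add its fine to the strategy. The total fine is at most $\kappa$. It suffices to check deviations $v=\bar u_i+h\in U$.

Let $h\in\cN_\rho$, or let case (e) hold. By (\ref{local}), (\ref{alarm}) and Lemma \ref{lm_fine}, the gain is at most
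$$\frac{\beta^2}6|\langle b_i+b_i',h\rangle|^3-(\gamma_n-O(1/n))|h|^2.$$
In cases (b)--(e) the cubic term is $O(n^{-3/2})|h|^2$. In case (a) the main terms of (\ref{bi}) lie in a compact set, so the cubic term is at most $(\omega(\rho)+o(1))|h|^2$, while $\gamma_n=1/4$. In all cases the gain is nonpositive.

It remains to consider $\|h\|>2\rho$ in cases (a)--(d). Let $\tau$ be the first time at which $|(Kh)(t)|\ge2\rho$, and put $v'=\bar u_i\oplus_\tau v$. Then $v-v'=h_{<\tau}\in\cN_\rho$. Hence $|x_t(v)-x_t(v')|\le C\rho$. Since $\supp m$ is norm-compact, also
$$|v|^2-|v'|^2\ge2\langle\bar u_i,h_{<\tau}\rangle\ge-\omega(\rho).$$
On $\Omega$ the alarm goes off not later than $\tau$, so (\ref{punish}) holds for $t\ge\tau$. For $t<\tau$ the follower receives on $\Omega$ at most $C\rho$ more than under the basic strategy. At these times the basic strategy is affected only by $h_{<\tau}$, which shifts $\zeta^n$ by at most $\omega(\rho)+o(1)$ in $L^2$. Altogether,
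$$\Pi_i(v)+\Delta_i(v)\le F^\tau(v')-\kappa/3+\omega(\rho)+o(1).$$
We have $F^\tau(v')\le F(\bar u_i)+\eps$ and $\Pi_i(\bar u_i)+\Delta_i(\bar u_i)=F(\bar u_i)+o(1)$. The expected fine of Lemma \ref{lm_fine} falls by at most $\beta^{-1}=\kappa/12$. So the gain is at most
$$\eps-\kappa/3+\kappa/12+\omega(\rho)+o(1)<0.$$

Thus $(\bar u_1,\dots,\bar u_n)$ is a Nash equilibrium. Under it the probability of the alarm tends to zero, and by Step 1 the leader's payoff tends to $J_0(\nu,m)$.
\end{proof}

\subsection{From the Inverse to the Ordinary Stackelberg Value}

Denote
$$V^-=\lim_{\kappa\downarrow0}\liminf_{n\to\infty}V_n(\sigma_n,\kappa),\qquad
V^+=\lim_{\kappa\downarrow0}\limsup_{n\to\infty}V_n(\sigma_n,\kappa).$$

\begin{Th}\label{th_main}
Consider the static or the differential game of Section \ref{sec_games}, and let $0\le\sigma_n\to0$.
\begin{enumerate}
\item If $\sigma_n\sqrt n\to c\in[0,\infty]$ and $\sigma_n^2\sqrt n\to0$, then $V^-=V^+=\max_{\cC_1(c)}J_0$.
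\item If $\sigma_n^2\sqrt n\to c\in(0,\infty)$, then $V^-=V^+=\max_{\cC_2(c)}J_0$.
\item If $\sigma_n^2\sqrt n\to\infty$ and $\sigma_n^2\log n\to0$, then
$$\sup_{\mathcal L}J_0\le V^-\le V^+\le\sup_{\cC_2(\infty)}J_0.$$
\item If $\sigma_n^2\log n\to\infty$, then $V^-=V^+=\max_{\mathcal S}J_0$.
\end{enumerate}
The same is true if the followers are restricted to pure equilibria.
\end{Th}

\begin{proof}
The lower bounds on $V^-$ follow from Lemmas \ref{lm_approx} and \ref{lm_suff}. When $c=0$ we first replace $\sigma_n$ by $\max\{\sigma_n,1/n\}$, using monotonicity in $\sigma$. In particular $V^+$ is finite, as $\mathcal S\neq\varnothing$.

A diagonal argument gives a subsequence, bounds $\kappa_n\to0$, and equilibria in which the leader's payoffs tend to $V^+$. By Lemma \ref{lm_nec}, $V^+=J_0(\nu,m)$ for an outcome in $\cC_1(c)$, $\cC_2(c)$, $\cC_2(\infty)$ or $\mathcal S$ respectively. This proves the upper bounds and the attainment of the maxima. The equilibria of Lemma \ref{lm_suff} are pure, which gives the last assertion.
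\end{proof}

If the fine is a genuine instrument of the leader, the limit in $\kappa$ is usually unnecessary. Enlarge $P_0$ to $P_0\times[0,\kappa]$, and subtract the second component from the followers' terminal payoff. Let $V(\kappa)$ be the maximum given by Theorem \ref{th_main} for this game.

\begin{Co}
In cases 1, 2 and 4, $V_n(\sigma_n,\kappa)\to V(\kappa)$ for all but countably many $\kappa\in(0,1)$.
\end{Co}

\begin{proof}
The enlarged game with an extra fine $\kappa'$ is the original game with the fine $\kappa+\kappa'$. So $V(\kappa)$ is the right limit at $\kappa$ of both monotone functions $\liminf V_n(\sigma_n,\cdot)$ and $\limsup V_n(\sigma_n,\cdot)$. They have countably many discontinuities.
\end{proof}

Let us compare these values with the ordinary Stackelberg value $\max_{\mathcal S}J_0$. If $F$ is concave for every outcome, then $\cC_1(\infty)=\mathcal S$. In that case the whole advantage of reacting is lost as soon as $\sigma_n\gg n^{-1/2}$. Without concavity all four regimes can differ, as the next example shows.

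Take the static game with $d=d'=1$, $P_0=[0,b]$, $g=g_*(x)-a$ and $g_0=z$ on the range of $\phi$. Choose $g_*$ so that $F_*(u)=g_*(u)-u^2/2$ has exactly three critical points $0,1,2$, all nondegenerate, with $F_*(0)>F_*(2)>F_*(1)$. Let $b\ge2(F_*(0)-F_*(1))$. Then $\Lambda\le0$ on $[0,2]$ whenever the mean of $\nu$ is at most $b/2$. Choose $\phi$ with
$$\phi(0)=0,\qquad\phi(2)=1,\qquad\phi(1)=2,\qquad\phi(3/2)=\max\phi=3.$$
By Theorem \ref{th_main},
$$V^-=V^+=\begin{cases}
3,&\sigma_n\ll n^{-1/2},\\
2,&n^{-1/2}\ll\sigma_n\ll n^{-1/4},\\
1,&n^{-1/4}\ll\sigma_n\ll(\log n)^{-1/2},\\
0,&(\log n)^{-1/2}\ll\sigma_n\ll1.
\end{cases}$$
In the second regime the leader holds the followers at a local \emph{minimum} of $F_*$, although she cannot hold them at any nearby point.

The transition at $\sigma_n^2\sqrt n\to c$ is explicit. Here $\langle I,\psi\rangle_\cK=-\E[\bar aW(\psi)]$, where $\bar a\in[0,b]$ is the mean of $\pi$. Hence $\|I\|_\cK\le b/\sqrt{2\pi}$. This bound is attained in any prescribed direction by $\bar a=b\mathbf 1_{\{W(\psi)>0\}}$, for which $\E\bar a=b/2$. The constraint at $u=1$ reads $\sqrt2I(1)\le-cF_*''(1)$. It bounds the mass $m(\{1\})$, and the remaining mass is best placed at $2$. Therefore
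$$V^-=V^+=1+\min\Big\{1,\ \frac{b^2}{\pi c^2F_*''(1)^2}\Big\}.$$

\section{Existence of the Limit Value for Generic Games}\label{sec_gen}

We now close the gap in case 3 of Theorem \ref{th_main} for generic payoffs. Regular equilibria are used for a similar purpose in \cite{CP}, for large games without a leader.

\begin{Th}\label{th_gen}
Fix $P_0$, $f$, $\phi$ and $g_0$. There is a residual set of $g\in\mathcal G$ such that
$$V^-=V^+=\max_{\cC_2(\infty)}J_0$$
whenever $\sigma_n^2\sqrt n\to\infty$ and $\sigma_n^2\log n\to0$.
\end{Th}

\begin{proof}
Let $0<\eps<1$. The inequality $\Lambda(u)<\eps$ implies $u\in U$, so the dependence of $R$ on $g$ plays no role. Call an outcome with $m=\sum_{j=1}^pw_j\delta_{u^j}$ \emph{$\eps$-regular} if the following two conditions hold.
\begin{itemize}
\item For each $j$ we have $\Lambda(u^j)<\eps$, $\nabla F(u^j)=0$, and $\nabla^2F(u^j)\le-\gamma\,\mathrm{Id}$ with some $\gamma>0$.
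\item The map $\Phi(v^1,\dots,v^p)=(\nabla F(v^j))_{j}$, in which $F$ corresponds to the outcome $(\nu,\sum w_j\delta_{v^j})$, has an invertible derivative at $(u^1,\dots,u^p)$.
\end{itemize}
Let $\mathcal V_\eps(g)\in[-\infty,\infty)$ be the supremum of $J_0$ over the $\eps$-regular outcomes. By the implicit function theorem, such an outcome persists under small changes of $g$, with the same $\nu$, $w_j$ and with nearby $u^j$. So $\mathcal V_\eps$ is lower semicontinuous. By Baire's theorem there is a residual set of $g$ at which $\mathcal V_\eps$ is continuous for all rational $\eps$. Fix such a $g$ and such an $\eps$.

Let $(\nu,m)\in\cC_2(\infty)$. We claim that $\mathcal V_\eps(g)\ge J_0(\nu,m)$. Approximate $m$ by $m'=\sum w_j\delta_{u^j}$ with distinct $u^j\in\supp m$. The corresponding average $z'$ is uniformly close to $z$. For $\delta>0$ and $0<\varrho<1$ put
\begin{multline*}
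g'(t,a,x,y)=\varrho\,g(t,a,x,y+z_t-z_t')+(1-\varrho)\,g(t,a,x,z_t)\\
-\delta\prod_j\vartheta(x-x_t(u^j)),\qquad\vartheta(x)=\frac{|x|^2}{1+|x|^2}.
\end{multline*}
Then $g'\to g$ in $\mathcal G$ as $m'\to m$, $\delta\to0$ and $\varrho\to1$.

Consider the outcome $(\nu,m')$ in the game with $g'$. At $y=z_t'$ the new function differs from $g(t,a,x,z_t)$ only by the last term. That term is nonpositive, and it vanishes together with its gradient along each trajectory $x(u^j)$. Hence the $u^j$ remain critical points and still satisfy $\Lambda(u^j)\le0$. The second derivative at $u^j$ in the direction $h$ decreases by
$$2\delta\int|\partial_hx_t(u^j)|^2\prod_{j'\ne j}\vartheta\big(x_t(u^j)-x_t(u^{j'})\big)\,d\lambda.$$
This is positive for $h\ne0$. In the static game that is obvious. In the differential game $\partial_hx_t(u^j)$ is continuous in $t$ and not identically zero. Moreover, two distinct extremals meet at only finitely many times. Indeed, at an accumulation point their states and velocities would agree, hence so would their controls, contrary to uniqueness for the system (\ref{pmp}). The new Hessian is therefore strictly negative. It is $-\mathrm{Id}$ plus a compact operator, so it is at most $-\gamma\,\mathrm{Id}$ for some $\gamma>0$.

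The derivative of $\Phi$ has the form $A+\varrho A'$. Here $A$ is the invertible block-diagonal operator formed by these Hessians, and $A'$ is the compact operator coming from the dependence on the average. Neither depends on $\varrho$. Thus $A+\varrho A'$ is invertible for all $\varrho$ outside a discrete set, and then $(\nu,m')$ is $\eps$-regular for $g'$. We get $\mathcal V_\eps(g')\ge J_0(\nu,m')$. The claim follows from the continuity of $\mathcal V_\eps$ at $g$.

Given $\kappa$, take a rational $\eps\le\kappa/1000$. Case (d) of Lemma \ref{lm_suff} applies to every $\eps$-regular outcome. Hence
$$\liminf_nV_n(\sigma_n,\kappa)\ge\mathcal V_\eps(g)\ge\sup_{\cC_2(\infty)}J_0.$$
In the proof of Theorem \ref{th_main} we saw that $V^+$ is a value of $J_0$ on $\cC_2(\infty)$. This completes the proof.
\end{proof}

Genericity cannot be omitted. In the example above, let $F_*$ have only two critical points: the maximum $0$ and the point $1$, with $F_*''(1)=0$ and $F_*'''(1)<0$. Then $\max_{\cC_2(\infty)}J_0=2$. Near $u=1$ the deviation $h=-\sigma$ increases $F_*$ by at least $\sigma^3/C$. For $\chi\ge0$ supported near $1$, formula (\ref{CM}) and independence give in any equilibrium
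$$\sigma^3\Av[1]\le C\Av[(u_0+s)(L_i(-\sigma)-1)]=O(n^{-1/2}).$$
For $\sigma_n=n^{-1/8}$ no mass remains at $1$ in the limit, and $V^-=V^+=0$.

\begin{thebibliography}{99}
\bibitem{AS} N.~I. Al-Najjar, R. Smorodinsky, Pivotal players and the characterization of influence, \emph{J. Econom. Theory} 92 (2000), 318--342.
\bibitem{Averboukh} Yu. Averboukh, Inverse Stackelberg solutions for games with many followers, arXiv:1404.4868 (2014).
\bibitem{AB} Yu. Averboukh, A. Baklanov, Stackelberg solutions of differential games in the class of nonanticipative strategies, \emph{Dyn. Games Appl.} 4 (2014), 1--9.
\bibitem{AW} E.~M. Azevedo, I. Wolff, Broad validity of the first-order approach in moral hazard, arXiv:2506.18873.
\bibitem{CP} G. Carmona, K. Podczeck, Strict pure strategy Nash equilibria in large finite-player games, \emph{Theor. Econ.} 16 (2021), 1055--1093.
\bibitem{FLP} D. Fudenberg, D. Levine, W. Pesendorfer, When are nonanonymous players negligible?, \emph{J. Econom. Theory} 79 (1998), 46--71.
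\bibitem{HLO} Y.-C. Ho, P.~B. Luh, G.~J. Olsder, A control-theoretic view on incentives, \emph{Automatica} 18 (1982), 167--179.
\bibitem{IS} Yu.~I. Ingster, I.~A. Suslina, \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}, Springer, 2003.
\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces}, Cambridge University Press, 1997.
\bibitem{Kleimenov} A.~F. Kleimenov, \emph{Nonantagonistic Positional Differential Games}, Nauka, Ekaterinburg, 1993 (in Russian).
\bibitem{LP} D. Levine, W. Pesendorfer, When are agents negligible?, \emph{Amer. Econom. Rev.} 85 (1995), 1160--1170.
\bibitem{Mirrlees} J.~A. Mirrlees, The theory of moral hazard and unobservable behaviour: Part I, \emph{Rev. Econom. Stud.} 66 (1999), 3--21.
\bibitem{Olsder} G.~J. Olsder, Phenomena in inverse Stackelberg games, Parts 1 and 2, \emph{J. Optim. Theory Appl.} 143 (2009), 589--600, 601--618.
\bibitem{SBB} S. Sanjari, S. Bose, T. Ba\c{s}ar, Incentive designs for Stackelberg games with a large number of followers and their mean-field limits, arXiv:2207.10611.
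\bibitem{SW} T. Sugaya, A. Wolitzky, Repeated games with many players, working paper, April 2026.
\end{thebibliography}

\end{document}
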